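\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\textbf{Bayesian mixtures under separate affine\\ transformations of each subpopulation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a Bayesian density estimate can be robust, uniformly, when every subpopulation of the data undergoes its own unknown affine transformation. Dirichlet process mixtures of Gaussians cannot, whether their base measure is fixed or has its location and scale learned from the data. We construct, in every dimension, one proper prior that can. It is a mixture of Gaussian and Cauchy kernels whose parameters form a random walk. If the true density is within squared Hellinger distance $\delta$ of any mixture of $k$ Gaussians, the posterior risk is at most a constant times $\delta\log^2(4/\delta)+k(\log n)^3/n$. The constant does not depend on the true density or on the means, covariances and weights of that mixture. As a consequence, the posterior is consistent at every density, uniformly over separate affine transformations of finitely many subpopulations. It also attains the minimax rate, up to logarithms, uniformly over all mixtures of a fixed number of log-concave densities.
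\end{abstract}

\section{Introduction}

When the coordinates of a dataset are measured in unrelated units, inference should not depend on how these units are chosen. Arbel, Corradin and Nipoti (2021) studied this requirement for Dirichlet process mixtures of Gaussians (DPM-G), motivated by the positions, velocities and metallicities of stars in the field of a globular cluster. They showed that an empirical Bayes base measure makes the posterior equivariant. For a fixed base measure, they showed that the effect of a fixed affine map vanishes asymptotically, provided the true density is positive, bounded, locally regular and has more than two moments.

The astronomical example suggests a stronger requirement. Cluster members and field stars have their own locations, scales and orientations, and no single change of units suits both. One would like a guarantee that is unchanged when \emph{each subpopulation} is moved by its own affine map. Such a guarantee cannot come from the usual prior mass condition (Ghosal, Ghosh and van der Vaart, 2000). One affine orbit already contains infinitely many disjoint Hellinger balls of a fixed radius, and a proper prior gives arbitrarily small mass to some of them.

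Accordingly, the available results for Bayesian Gaussian mixtures are pointwise in the true density, or have constants depending on its location, scale and tails. This includes the consistency theorems of Wu and Ghosal (2010), Canale and De Blasi (2017) and Bariletto and Walker (2026), and the rates of Shen, Tokdar and Ghosal (2013) and Donnet et al.\ (2018). Bounds free of the component parameters are known for estimators based on sample compression, robust tests or minimum distance (Ashtiani et al., 2020; Lecestre, 2023; Compton and Li, 2026). Baraud and Birg\'e (2020) obtain robust Bayes-like procedures by replacing the likelihood. For log-concave densities, the canonical affine invariant class, minimax rates are due to Kim and Samworth (2016) and Kur, Dagan and Rakhlin (2019). The Bayesian counterpart, by Mariucci, Ray and Szab\'o (2020), is univariate and has constants depending on an envelope for the density.

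We show that the ordinary posterior of one proper prior, independent of the data and of the sample size, meets the stronger requirement. Our contribution has three parts. First, we prove that the usual DPM-G specifications fail it, already for mixtures of four Gaussians. Second, we prove an oracle inequality for a prior in which each component is a random perturbation of the previous one. It holds for every density in every dimension, and a version of it survives adversarial replacement of observations. Third, we determine how many Gaussians suffice to approximate a log-concave density in Hellinger distance, and deduce that the same posterior is nearly minimax for log-concave subpopulations. Linking components in a chain is an old idea in univariate mixtures (Mengersen and Robert, 1996; Roeder and Wasserman, 1997). Our proof depends on a particular choice of the metric in which the steps are taken.

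Section~\ref{sec:model} defines the prior and Section~\ref{sec:theory} states the results. Section~\ref{sec:conc} concludes. All proofs of the proposition and theorems are in the Appendix.

\section{Modelling framework}\label{sec:model}

Let $X^{(n)}=(X_1,\dots,X_n)$ be an i.i.d.\ sample from a density $f^*$ on $\R^d$, and set $p=d+1$. For an invertible affine map $g(x)=\mathbf Cx+\mathbf b$, write $f_g=|\det\mathbf C|^{-1}f\circ g^{-1}$. Let $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$, and define the posterior risk
\[
\mathcal R_n(f^*)=\E\int h^2(f,f^*)\,\Pi(\dd f\mid X^{(n)}).
\]
By convexity, it also bounds the risk of the posterior mean.

Let $\Theta$ be the set of pairs $\theta=(\mu,\Sigma)$ with $\mu\in\R^d$ and $\Sigma$ positive definite. Denote by $\phi_\theta$ and $\psi_\theta$ the Gaussian and the multivariate Cauchy density with parameter $\theta$. Let $\G_k$ be the set of all mixtures of at most $k$ Gaussians, with no restriction on the parameters.

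Put $\tilde x=(x,1)\in\R^p$. The identity
\[
\tilde x^\intercal Q_\theta\tilde x=(\det\Sigma)^{1/p}\{1+(x-\mu)^\intercal\Sigma^{-1}(x-\mu)\}
\]
identifies $\Theta$ with the positive definite $p\times p$ matrices $Q$ of determinant one. Then $\psi_\theta(x)$ is a constant times $(\tilde x^\intercal Q_\theta\tilde x)^{-p/2}$; see McCullagh (1996) for this view of the Cauchy family when $d=1$. If $\lambda_1\ge\dots\ge\lambda_p$ are the logarithms of the eigenvalues of $Q_\theta^{-1}Q_{\theta'}$, set
\[
r(\theta,\theta')=\sum_{l=1}^d(\lambda_1+\dots+\lambda_l).
\]
This is one of the polyhedral Finsler metrics studied by Kapovich and Leeb (2018). Both $r$ and the measure $\dd\theta=(\det\Sigma)^{-(d+2)/2}\dd\mu\,\dd\Sigma$ are invariant under $Q\mapsto G^\intercal QG$ with $|\det G|=1$, and hence under affine maps of the data.

Fix $\theta_0\in\Theta$, which represents the user's choice of units, and a constant $A>0$. The \emph{random walk mixture prior} $\Pi$ is the law of $\tilde f$ in the model
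\begin{equation}\label{eq:prior}
\begin{gathered}
\mathbb P(K=k)=\pi(k)\propto\exp(-k\log^2k),\qquad k\ge1,\\
\theta_l\mid\theta_{l-1}\sim Z^{-1}e^{-Ar(\theta_{l-1},\theta_l)}\{1+r(\theta_{l-1},\theta_l)\}^{-p}\,\dd\theta_l,\qquad l=1,\dots,K,\\
W=(W_1,W_1',\dots,W_K,W_K')\sim\mathrm{Dirichlet}(1,\dots,1),\\
\tilde f=\sum_{l=1}^K(W_l\phi_{\theta_l}+W_l'\psi_{\theta_l}).
\end{gathered}
\end{equation}
The weights and the walk are independent given $K$. The constant $Z$ does not depend on $\theta_{l-1}$, and is finite for large $A$. Model \eqref{eq:prior} is a mixture of finite mixtures (Miller and Harrison, 2018) with dependent atoms. Since a Cauchy density is a scale mixture of Gaussians, $\tilde f$ is still a location-scale mixture of Gaussians.

\section{Theoretical results}\label{sec:theory}

\subsection{DPM-G model and separate affine transformations}

The DPM-G model is $\tilde f=\int\phi_\theta\,\tilde P(\dd\theta)$ with $\tilde P\sim DP(\alpha,P_0)$.

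\begin{prop}\label{prop:neg}
Fix $\alpha>0$. Let $\mathcal P$ be a family of base measures under which the laws of $\log\det\Sigma$ are translates of one law. Let $P_0\in\mathcal P$ be fixed, chosen from the data, or given a hyperprior, and suppose the posterior is well defined. Then the DPM-G posterior satisfies
\[
\liminf_{n\to\infty}\sup_{f^*\in\G_4}\mathcal R_n(f^*)>0.
\]
\end{prop}

This covers every fixed base measure. It also covers the normal/inverse-Wishart family with fixed degrees of freedom, however its other hyperparameters are selected. In particular, it covers standardisation and the empirical Bayes rule considered by Arbel et al.\ (2021).

\subsection{Uniform robustness}

From now on, $\Pi$ is the prior \eqref{eq:prior}.

\begin{theo}\label{thm:main}
For every $d\ge1$ there is $A_d$ such that the following holds for $A\ge A_d$. Let $n\ge2$, let $f^*$ be any density on $\R^d$, let $\bar f\in\G_k$, and put $\delta=h^2(f^*,\bar f)$.
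\begin{enumerate}
\item[(i)] With $C$ depending only on $d$ and $A$,
\[
\mathcal R_n(f^*)\le C\Big\{\delta\log^2\frac4\delta+\frac{k\log^3n}{n}\Big\}.
\]
\item[(ii)] Let $0\le\rho\le1$. Suppose that at most $\rho n$ observations are replaced by values depending arbitrarily on the sample, and that the marginal likelihood of the modified sample is finite. For every $\gamma\in(0,1)$, with $C$ depending only on $d$, $A$ and $\gamma$, the resulting posterior has risk at most
\[
C\Big\{(\delta+\rho)\log\frac4{\delta+\rho}+\frac{k\log^2n+n^\gamma\log n}{n}\Big\}.
\]
\end{enumerate}
\end{theo}

The constants do not depend on $\theta_0$. Moreover, the factor multiplying $\delta$ does not grow with $n$, so no condition on tails, entropy or smoothness is needed for consistency.

\begin{coro}\label{cor:univ}
Let $A\ge A_d$ and let $f_1,\dots,f_m$ be arbitrary densities on $\R^d$. Then
\[
\sup\,\mathcal R_n\Big(\sum_{j=1}^mw_j(f_j)_{g_j}\Big)\longrightarrow0,
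\]
where the supremum is over all probability vectors $w$ and all invertible affine maps $g_1,\dots,g_m$.
\end{coro}

Indeed, finite Gaussian mixtures are Hellinger dense, so each $f_j$ is within squared distance $\delta$ of $\G_k$ for some $k$. By invariance and joint convexity of $h^2$, every density in the supremum is within $\delta$ of $\G_{mk}$. Apply part (i), and let $n\to\infty$ and then $\delta\to0$.

Take $m=1$, and let $f$ and $f'$ be posterior draws given the original sample and its image under $g$. Then $\E h^2(f_g,f')\le2\mathcal R_n(f^*)+2\mathcal R_n(f^*_g)$. Thus \eqref{eq:prior} is asymptotically robust in the sense of Arbel et al.\ (2021), for every $f^*$ and uniformly in $g$.

The proof of (ii) holds simultaneously for all $\theta_0$. One may therefore take $\theta_0$ to be the sample mean and covariance when $n>d$. This empirical Bayes posterior is exactly affine equivariant and satisfies (ii) with $\rho=0$.

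\subsection{Log-concave subpopulations}

Set $\kappa_1=1/4$, and $\kappa_d=(d-1)/2$ for $d\ge2$.

\begin{theo}\label{thm:lc}
For every log-concave density $f$ on $\R^d$ and every $\eps\in(0,1/3)$, there is $\bar f\in\G_k$ with $h^2(f,\bar f)\le\eps$ and $k\le C\eps^{-\kappa_d}\log^C(1/\eps)$. The constant $C$ depends only on $d$.
\end{theo}

Apply this to each of $m$ components with $\eps$ of order $(m/n)^{1/(1+\kappa_d)}$, and use Theorem~\ref{thm:main}(i).

\begin{coro}\label{cor:lc}
Let $A\ge A_d$. Uniformly over all mixtures $f^*$ of $m$ log-concave densities on $\R^d$, and with $C$ depending only on $d$ and $A$,
\[
\mathcal R_n(f^*)\le C\log^Cn\times\begin{cases}(m/n)^{4/5},&d=1,\\(m/n)^{2/(d+1)},&d\ge2.\end{cases}
\]
\end{coro}

Kim and Samworth (2016) proved minimax lower bounds of orders $n^{-4/5}$ and $n^{-2/(d+1)}$ for $m=1$. For every fixed $m$, the corollary is therefore optimal up to logarithms. The prior is told neither $m$ nor that the components are log-concave, and their supports may overlap and be arbitrarily thin.

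\section{Conclusions}\label{sec:conc}

An ordinary Bayesian posterior can have a risk bound that ignores the location, scale and orientation of every subpopulation. The reason is that a new atom costs, on the logarithmic scale, only a multiple of its distance from the nearest existing atom. If that distance is large, a bounded number of poorly fitted observations pays for it. In a DPM-G model, each new atom pays again the full cost of reaching its scale.

We have not optimised $A_d$ or the logarithmic factors, and we make no claim about computation or about the estimated partition. The Cauchy kernels are used to accommodate isolated observations. We do not know whether they can be removed from \eqref{eq:prior}.

\appendix
\section{Appendix}

The numbered constants $C_0,\dots,C_3$ and the constant $D$ depend only on $d$. The constants $C,c$ may change from line to line. In Section~\ref{app:main} they may also depend on $A$ and $\gamma$.

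\subsection{Geometry of the parameter space}

The sum $\lambda_1+\dots+\lambda_l$ is the maximum of $\log\{\det(F^\intercal Q'F)/\det(F^\intercal QF)\}$ over $p\times l$ matrices $F$ of full rank. This gives the triangle inequality for $r$, and symmetry follows from $\sum\lambda_l=0$. Also $\max(\lambda_1,-\lambda_p)\le r\le dp\lambda_1/2$. We shall use
\begin{equation}\label{eq:lip}
\phi_\theta\le C\psi_\theta,\qquad\psi_\theta\le e^{pr(\theta,\theta')}\psi_{\theta'}.
\end{equation}
On diagonal matrices, $r$ is given by a norm in the logarithms of the entries. Hence $(\Theta,r)$ is a homogeneous geodesic space. It follows that a ball of radius $t$ has volume at most $Ce^{Ct}$, and is covered by $Ce^{Ct}x^{-C}$ balls of radius $x\le1$.

The set
\[
\mathcal N(\theta)=\{\zeta:r(\theta,\zeta)\le1,\ \phi_\theta\le e^{1/n}\phi_\zeta,\ \psi_\theta\le e^{1/n}\psi_\zeta\}
\]
contains a ball of radius $c/n$. To see this, take $\theta=(0,I)$ by invariance. If $\|\mu\|\le x$ and $(1+x)I\preceq\Sigma\preceq(1+3x)I$, then $\phi_\theta\le e^{2dx}\phi_{(\mu,\Sigma)}$. Take $x=c/n$ and use \eqref{eq:lip} for $\psi$.

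The \emph{excess} of a finite path in $\Theta$ is its length minus the distance between its endpoints. Write $\ex(a,\theta,b)$ for the excess of a path with three nodes. For each pair $(a,b)$, fix a \emph{frame}: vectors $\xi_1,\dots,\xi_p$ such that $Q_a=\sum\xi_l\xi_l^\intercal$ and $Q_b=\sum b_l\xi_l\xi_l^\intercal$, with $b_1\ge\dots\ge b_p$. An element of $\Theta$ is \emph{diagonal} in this frame if it has the form $\sum\Delta_l\xi_l\xi_l^\intercal$.

\begin{lemma}\label{lem:straight}
Let a path from $a$ to $b$ have excess $E$. Its interior nodes can be moved, each by at most $C_0(E+1)$, so that the new path has excess zero and all its nodes are diagonal in the frame of $(a,b)$.
\end{lemma}

\begin{proof}
Work in the frame, so that $a=I$ and $b$ is diagonal with decreasing entries. Let $Q_{[l]}$ be the leading $l\times l$ block, and put
\[
\partial(Q,Q')=\sum_{l=1}^d\Big\{\lambda_1+\dots+\lambda_l-\log\frac{\det Q'_{[l]}}{\det Q_{[l]}}\Big\}.
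\]
Each term is nonnegative, $\partial$ satisfies the triangle inequality, and $\partial(a,b)=0$. So the values of $\partial$ on the steps of any path from $a$ to $b$ sum to its excess. In particular, $\partial(Q,Q')\le E$ whenever the node $Q$ precedes the node $Q'$.

Write a node as $Q=TT^\intercal$, with $T$ lower triangular with diagonal $\Delta^{1/2}$. Put $Y=T^{-1}\Delta^{1/2}$, which is unit lower triangular, and
\[
U=T^{-1}bT^{-\intercal}=Y(b\Delta^{-1})Y^\intercal.
\]
Lower triangular congruences preserve $\partial$, so $\partial(I,U)\le E$. For $i>l$, the entry $Y_{il}$ is an $l\times l$ minor of $U$ divided by $\det U_{[l]}$. Such a minor is bounded by the product of the $l$ largest eigenvalues of $U$, so $|Y_{il}|\le e^E$. Since $\Delta=TYY^\intercal T^\intercal$, we obtain $r(Q,\Delta)=r(I,YY^\intercal)\le C(E+1)$.

Now replace each node by its matrix $\Delta$, which has the same leading minors. Then $\partial(\Delta,\Delta')\le C(E+1)$ whenever $\Delta$ precedes $\Delta'$. Use the coordinates $y_l=\log(\Delta_l/\Delta_{l+1})$, $l\le d$. Directly from the definition, $\partial(\Delta,\Delta')\ge y_l-y'_l$, and $\partial(\Delta,\Delta')=0$ if $y\le y'$ coordinatewise. Replace each coordinate along the path by the smaller of its running maximum and its final value. This fixes the endpoints, moves each node by at most $C(E+1)$, and makes every coordinate nondecreasing.
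\end{proof}

For a path $\theta=(\theta_1,\dots,\theta_K)$ issuing from $\theta_0$, put
\[
\ell(\theta)=\sum_{l=1}^Kr(\theta_{l-1},\theta_l),\qquad P(\theta)=\prod_{l=1}^K\{1+r(\theta_{l-1},\theta_l)\}^{-p}.
\]
Given indices $l_1<\dots<l_M=K$, let $\theta_\bullet=(\theta_{l_1},\dots,\theta_{l_M})$. For $\eta\in\Theta^M$, define
\[
\Xi(\theta,\eta)=\exp\Big[-C_1\Big\{\ell(\theta)-\ell(\theta_\bullet)+\sum_mr(\theta_{l_m},\eta_m)\Big\}\Big].
\]

\begin{lemma}\label{lem:int}
If $C_1$ is large enough, then $\int P(\theta)\Xi(\theta,\eta)\,\dd\theta\le C^KP(\eta)$.
\end{lemma}

\begin{proof}
The diagonal matrices of a frame form a normed space of dimension $d$. By Lemma~\ref{lem:straight}, the set $\{\theta:\ex(a,\theta,b)\le t,\ r(a,\theta)\le R\}$ therefore has volume at most $Ce^{Ct}(1+R)^d$. Summing over integer $t$ and dyadic $R$, and using $p>d$, gives
\[
\int\{1+r(a,\theta)\}^{-p}e^{-C_1\ex(a,\theta,b)}\dd\theta\le C,
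\]
and likewise with $r(\theta,b)$. One of $r(a,\theta)$ and $r(\theta,b)$ is at least $r(a,b)/2$. Hence
\[
\int\frac{e^{-C_1\ex(a,\theta,b)}\,\dd\theta}{\{1+r(a,\theta)\}^p\{1+r(\theta,b)\}^p}\le\frac C{\{1+r(a,b)\}^p}.
\]
Use this to integrate out, one at a time, the nodes not in $\theta_\bullet$. The successive excesses add up to $\ell(\theta)-\ell(\theta_\bullet)$. Finally, $P(\theta_\bullet)\le P(\eta)\exp\{2p\sum_mr(\theta_{l_m},\eta_m)\}$, and $e^{-(C_1-2p)r}$ is integrable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We compare each parameter value with a shorter path to which the missing components of $\bar f$ have been added. The cost of reaching remote scales appears on both sides of the comparison and cancels.

Write $\bar f=\sum_{j\le k}w_j\phi_{\theta_j^*}$, and put
\[
L=\log n,\qquad\eps=\delta+\rho+k/n,
\]
with $\rho=0$ and $\gamma=1/3$ in part (i). We may assume that $\eps\le1/8$ and that $n$ exceeds a constant, since the result is otherwise trivial. In part (i) the marginal likelihood is almost surely finite, being a Lebesgue density.

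Let $q=\min(f^*,2\bar f)$. For $J\subset\{1,\dots,k\}$, let $\bar f_J=\sum_{j\in J}w_j\phi_{\theta_j^*}$ and $q_J=q\bar f_J/\bar f$. Attach labels $z_i\in\{0,\dots,k\}$ to the observations so that the pairs $(X_i,z_i)$ are i.i.d., with density $q_{\{j\}}$ on label $j\ge1$ and $f^*-q$ on label $0$. In part (ii), change the label of each replaced observation to $0$.

Call the points with label $0$ \emph{outliers}, and let $N$ be $k$ plus their number. Since $(f^*-2\bar f)_+\le2(\sqrt{f^*}-\sqrt{\bar f})^2$, we have $\E N\le2n\eps$. Put
\[
\Gamma=N\log(1/\eps)+n\eps+kL^2.
\]
For $z_i\ne0$, abbreviate $\psi_i^*=\psi_{\theta^*_{z_i}}(X_i)$ and $Q_i^*=Q_{\theta^*_{z_i}}$.

\subsubsection*{General position}

Let $v=p(p+1)/2$, $\beta=n^{-v-3}$ and $D=pv$. A vector $\xi$ \emph{flags} the point $i$ if $z_i\ne0$ and
\[
(\xi^\intercal\tilde X_i)^2<\beta^2\,\{\xi^\intercal(Q_i^*)^{-1}\xi\}\,(\tilde X_i^\intercal Q_i^*\tilde X_i).
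\]
A frame flags a point if one of its vectors does.

\begin{lemma}\label{lem:gp}
With probability at least $1-1/n$, every frame flags at most $D$ points.
\end{lemma}

\begin{proof}
Replacement only removes flags, so consider the original sample. The flagging condition is linear in $\xi\xi^\intercal$. It thus defines a class of sets of pairs $(x,z)$ of VC dimension at most $v$. Under $\psi_\theta$, the direction of $Q_\theta^{1/2}\tilde X$ is uniform up to sign. Since $q_{\{j\}}\le Cw_j\psi_{\theta_j^*}$, each set in the class has probability at most $C\beta$.

Take $m=\lfloor1/(2C\beta)\rfloor$ further independent pairs. If some set contains $v+1$ given sample points, then with conditional probability at least $1/2$ it contains none of the new pairs. By exchangeability and Sauer's lemma, the probability that the given points can be cut out in this way is at most
\[
(m+v+2)^v\Big/\binom{m+v+1}{v+1}\le C\beta.
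\]
A union bound shows that, outside an event of probability $Cn^{v+1}\beta\le1/n$, no vector flags more than $v$ points.
\end{proof}

Let $\Omega_n$ be the event in Lemma~\ref{lem:gp}. We work on $\Omega_n$ until expectations are taken. Let $\tau$ be a sufficiently large multiple of $L$, depending only on $d$, with $\tau\ge40dL$.

A \emph{state} consists of $(K,\theta,W)$ and an allocation $c(i)\in\{1,\dots,K\}$ of each point to a \emph{host} node. Its unnormalised posterior density is
\begin{equation}\label{eq:weight}
\pi(K)Z^{-K}e^{-A\ell(\theta)}P(\theta)\prod_i\big(W_{c(i)}\phi_{\theta_{c(i)}}+W'_{c(i)}\psi_{\theta_{c(i)}}\big)(X_i),
\end{equation}
with respect to $\dd\theta$ and the uniform law $\dd W$. For $z_i\neq0$, put $R_i=r(\theta_{c(i)},\theta^*_{z_i})$. A point with $R_i>\tau$ is \emph{sharp} if
\[
\psi_{\theta_{c(i)}}(X_i)>e^{-R_i/(2d)}\psi_i^*,
\]
and \emph{blunt} otherwise. Blunt points lose likelihood. The next lemma shows that nearly all sharp points force a detour in the path.

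\begin{lemma}\label{lem:charge}
Let $0\le a<b\le K$, and let $E(a,b)$ be the excess of $(\theta_a,\dots,\theta_b)$. Let $T$ be a set of sharp points with hosts in $(a,b]$, none flagged by the frame of $(\theta_a,\theta_b)$. Then $\sum_{i\in T}R_i\le C_2E(a,b)$.
\end{lemma}

\begin{proof}
Let $i\in T$ and $l=c(i)$. By Lemma~\ref{lem:straight}, there is a diagonal $\Delta$ at distance $x\le C_0\{\ex(\theta_a,\theta_l,\theta_b)+1\}$ from $\theta_l$. As $i$ is not flagged,
\[
\frac{\tilde X_i^\intercal\Delta\tilde X_i}{\tilde X_i^\intercal Q_i^*\tilde X_i}\ge\beta^2\operatorname{tr}\{(Q_i^*)^{-1}\Delta\}\ge\beta^2\exp\{2r(\theta^*_{z_i},\Delta)/(dp)\}.
\]
With \eqref{eq:lip}, this gives $\psi_{\theta_l}(X_i)\le\beta^{-p}e^{(p+1)x-R_i/d}\psi_i^*$. Since $i$ is sharp and $R_i>\tau$, it follows that
\begin{equation}\label{eq:detour}
\ex(\theta_a,\theta_l,\theta_b)\ge R_i/C',
\end{equation}
with $C'$ depending only on $d$.

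We use induction on $b-a$, with $C_2=2DC'$. If $T$ is not empty, choose $i\in T$ with the largest $R_i$. By \eqref{eq:detour}, its host satisfies $a<l<b$, and
\[
E(a,b)=\ex(\theta_a,\theta_l,\theta_b)+E(a,l)+E(l,b).
\]
The frames of $(\theta_a,\theta_l)$ and $(\theta_l,\theta_b)$ flag at most $2D$ points of $T$. These contribute at most $2DR_i\le C_2\ex(\theta_a,\theta_l,\theta_b)$ to the sum. The induction hypothesis applies to the remaining points on each side of $l$.
\end{proof}

\subsubsection*{A lower bound for the marginal likelihood}

A \emph{type} $t$ consists of an integer $K$, indices $l_1<\dots<l_M=K$, a set of labels $J$, and a partition of $\{1,\dots,n\}$ into sets $S,T,B,V$. Write $u=n-|V|$.

For a path $\eta$, let $r_j(\eta)=\min_{m\ge1}r(\eta_m,\theta_j^*)$. For $\bar c:S\to\{1,\dots,M\}$, with $n_m$ points sent to $m$, let $a(\bar c)=\prod_mn_m!/|S|!$. Define
\begin{align*}
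\Lambda(\eta,\bar c)&=\exp\Big\{-2(A+p)\sum_{j\in J}r_j(\eta)\Big\}\prod_{i\in S}\psi_{\eta_{\bar c(i)}}(X_i)\prod_{i\in T}\max_{m\ge1}\psi_{\eta_m}(X_i),\\
I_t&=\sum_{\bar c}a(\bar c)\int_{\Theta^M}e^{-A\ell(\eta)}P(\eta)\Lambda(\eta,\bar c)\,\dd\eta.
\end{align*}

\begin{lemma}\label{lem:den}
Suppose that $M+|S|\le CN$ and that $z_i\in J$ for $i\in B\cup V$. Then the marginal likelihood is at least
\[
e^{-C\Gamma}n^{-3(|T|+|B|)}\,\pi(M)\,I_t\prod_{i\in B}\psi_i^*\prod_{i\in V}\bar f_J(X_i).
\]
\end{lemma}

\begin{proof}
For each $j\in J$, insert a node $\zeta_j\in\mathcal N(\theta_j^*)$ immediately before the node of $\eta$ nearest to $\theta_j^*$. The function $Ax+p\log(1+x)$ is increasing, subadditive and at most $(A+p)x$. Hence each insertion multiplies $e^{-A\ell}P$ by at least $\exp[-2(A+p)\{r_j(\eta)+1\}]$.

The new path has $M'=M+|J|\le CN\le Cn$ nodes. The map from $(\eta,\zeta)$ to this path is piecewise a permutation of coordinates, and is at most $(M')^k$-to-one. Each $\mathcal N(\theta^*_j)$ has volume at least $n^{-C}$. Also $\pi(M')Z^{-M'}\ge\pi(M)e^{-C(N+kL^2)}$.

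Let $w^0$ be a probability vector on the $2M'$ kernels giving at least $w_j$ to $\phi_{\zeta_j}$ for each $j\in J$. Restrict the weights to
\[
W=(1-\eps)w^0+\frac\eps{4M'}(1,\dots,1)+\frac\eps2\widehat W,
\]
where $\widehat W$ ranges over the simplex. This substitution has Jacobian $(\eps/2)^{2M'-1}$. The resulting mixture $f$ satisfies
\[
f\ge(1-\eps)e^{-1/n}\bar f_J,\quad f\ge n^{-3}\psi_{\theta_j^*}\ (j\in J),\quad f\ge n^{-3}\max_m\psi_{\eta_m},\quad f\ge\frac\eps2\sum_m\widehat W'_m\psi_{\eta_m},
\]
where $\widehat W'_m$ is the coordinate of the Cauchy kernel at $\eta_m$. Use these four bounds on $V$, $B$, $T$ and $S$, respectively. Expand the product over $S$ and use
\[
\int\prod_m(\widehat W'_m)^{n_m}\dd\widehat W=a(\bar c)\Big/\binom{2M'-1+|S|}{|S|}\ge e^{-CN}a(\bar c).\qedhere
\]
\end{proof}

\subsubsection*{Domination of the posterior}

Call a node \emph{central} if it is within distance $\tau$ of some $\theta_j^*$. Let $K^\circ$ be the number of central nodes among $\theta_1,\dots,\theta_K$. Let $f^\circ\le f$ be the sum of their terms in the mixture $f$.

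\begin{lemma}\label{lem:dom}
Let $A\ge A_d:=pC_0D+(2p+1)C_2+C_1(1+3C_0D)$, and let $C_3$ be any constant depending only on $d$. For each type $t$ there is a measure $\nu_t$ on $(\theta,W)$, of mass at most one and depending on the data only through $(X_i)_{i\notin V}$, with the following property. On $\Omega_n$, every function $F(K,\theta,W)\ge0$ satisfies
\[
\int F\,\dd\Pi(\cdot\mid X^{(n)})\le e^{C\Gamma}\sum_te^{-3K}\eps^{6u}\int F\,n^{-C_3K^\circ\one\{K>n^\gamma\}}\prod_{i\in V}\frac{f^\circ(X_i)\one\{z_i\in J\}}{\bar f_J(X_i)}\,\dd\nu_t.
\]
\end{lemma}

\begin{proof}
We assign a type to each state and then bound \eqref{eq:weight}.

\emph{Step 1: marking.} Let $m_0=\lceil8d(A+p)\rceil$. Let $V$ be the set of points with $z_i\ne0$ and $R_i\le\tau$. Let $B$ be the set of blunt points whose label is carried by at least $m_0$ blunt points. Let $J$ consist of the labels occurring in $V\cup B$.

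We \emph{keep} the following nodes: the last node; for each $j$, a node nearest to $\theta_j^*$, called its representative; and the hosts of the outliers and of the blunt points outside $B$. These are at most $CN$ nodes. Together with $\theta_0$, they cut the path into segments. Let $E$ be the sum of the excesses of these segments.

Call a sharp point \emph{covered} if it is flagged by the frame of the segment $(a,b]$ containing its host. There are at most $D$ covered points per segment. Let $S_0$ consist of the outliers, the blunt points outside $B$, and the covered points, so that $|S_0|\le CN$. Let $T_0$ be the set of the other sharp points. By Lemma~\ref{lem:charge},
\begin{equation}\label{eq:paid}
\sum_{i\in T_0}R_i\le C_2E.
\end{equation}
\emph{Mark} the kept nodes and the hosts of the covered points. Straighten every segment by Lemma~\ref{lem:straight}; this does not move the kept nodes. Summed over the covered points, the displacements of their hosts total at most $C_0DE+CN$.

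\emph{Step 2: pruning.} Choose a constant $c'>0$ with $4p\tau c'L\le\gamma^2L^2/2$. If $K>n^\gamma$, unmark every central node that is neither the last node nor a representative, and that hosts fewer than $c'L$ points of $S_0$. Let $T_1$ be the set of points of $S_0$ hosted at these nodes. If $K\le n^\gamma$, unmark nothing and let $T_1=\emptyset$.

Put $S=S_0\setminus T_1$ and $T=T_0\cup T_1$. Let $l_1<\dots<l_M$ be the remaining marked indices, and define $\bar c$ by $c(i)=l_{\bar c(i)}$ for $i\in S$. This determines a type to which Lemma~\ref{lem:den} applies. Since $|T_1|\le c'L(K-M)$,
\begin{equation}\label{eq:prune1}
4p\tau|T_1|\le\tfrac12(K-M)\log^2K.
\end{equation}
Moreover, if $K>n^\gamma$ then
\begin{equation}\label{eq:prune2}
K^\circ\le(K-M)+k+1+CN/L.
\end{equation}

\emph{Step 3: comparison with the short path.} Let $\eta^0$ be the path formed by the straightened marked nodes. Put $E^*=\ell(\theta)-\ell(\eta^0)$, so that $E^*\ge E$. Let $\eta$ be any path with $r(\eta_m,\eta_m^0)\le1$ for all $m$. Then $\ell(\eta)\le\ell(\theta)-E^*+2M$, and
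\begin{equation}\label{eq:xi}
\Xi(\theta,\eta)\ge\exp\{-C_1(1+3C_0D)E^*-CN\}.
\end{equation}
Here we used $\ell(\theta)-\ell(\theta_\bullet)\le E^*+2\sum_mr(\theta_{l_m},\eta_m^0)$.

We now bound $\psi_{\theta_{c(i)}}(X_i)$ for $i\notin V$, using \eqref{eq:lip}.
\begin{itemize}
\item The product over $S$ is at most $e^{pC_0DE^*+CN}\prod_S\psi_{\eta_{\bar c(i)}}(X_i)$.
\item The host of $i\in T_0$ is within $2R_i$ of the representative of $z_i$. By \eqref{eq:paid} and $R_i>\tau$, the product over $T_0$ is at most
\[
e^{(2p+1)C_2E^*+(p-\tau)|T_0|}\prod_{T_0}\max_m\psi_{\eta_m}(X_i).
\]
\item The host of $i\in T_1$ is within $2\tau$ of a representative. Its factor is thus at most $e^{p(2\tau+1)}\max_m\psi_{\eta_m}(X_i)$.
\item The product over $B$ is at most $\exp\{-\sum_BR_i/(2d)\}\prod_B\psi_i^*$.
\end{itemize}
A label in $J$ either has $r_j(\theta)\le\tau$, or is carried by at least $m_0$ points of $B$, each with $R_i\ge r_j(\theta)$. The representatives are marked and were not moved, so
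\[
2(A+p)\sum_{j\in J}r_j(\eta)\le Ck\tau+\sum_BR_i/(4d).
\]
Combining these bounds with \eqref{eq:xi} and $A\ge A_d$, the terms in $E^*$ cancel and we get
\begin{equation}\label{eq:compare}
e^{-A\ell(\theta)}\prod_{i\notin V}\psi_{\theta_{c(i)}}(X_i)\le e^{C\Gamma+Cu+4p\tau|T_1|}\,n^{-10(|T|+|B|)}\,\Xi(\theta,\eta)e^{-A\ell(\eta)}\Lambda(\eta,\bar c)\prod_B\psi_i^*.
\end{equation}
Average the right side over $\eta$ in the product of the $M$ unit balls, and then extend the integral to $\Theta^M$. This costs a factor $C^M$, and the bound no longer refers to $\eta^0$.

\emph{Step 4: summation.} Put $\overline W_l=W_l+W'_l$. For $i\notin V$, the factor in \eqref{eq:weight} is at most $C\overline W_{c(i)}\psi_{\theta_{c(i)}}(X_i)$. Apply \eqref{eq:compare} and \eqref{eq:prune1}, and sum over the allocations giving rise to the type $t$. The weights of the points in $T\cup B$ sum to at most one. The points of $V$ have central hosts, so they contribute at most $\prod_Vf^\circ(X_i)$. The sum over $\bar c$ produces $I_t$ times the measure
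\[
\nu'_t(\dd\theta,\dd W)=\frac1{I_t}\sum_{\bar c}\prod_m\overline W_{l_m}^{\,n_m}\int P(\theta)\Xi(\theta,\eta)e^{-A\ell(\eta)}\Lambda(\eta,\bar c)\,\dd\eta\;\dd\theta\,\dd W.
\]
We set $\nu'_t=0$ if $I_t=\infty$; by Lemma~\ref{lem:den}, this does not happen for a type that occurs. Now
\[
\int\prod_m\overline W_{l_m}^{\,n_m}\dd W=\frac{(2K-1)!\prod_m(n_m+1)!}{(2K-1+|S|)!}\le2^{|S|}a(\bar c).
\]
By Lemma~\ref{lem:int}, the mass of $\nu'_t$ is therefore at most $2^{|S|}C^K$. Let $\nu_t$ be $\nu'_t$ divided by this bound.

Divide by the lower bound of Lemma~\ref{lem:den}. The factors $I_t$ and $\prod_B\psi_i^*$ cancel, and $\pi(K)/\pi(M)\le\exp\{-(K-M)\log^2K\}$. For large $n$, the remaining coefficient is at most
\[
e^{C\Gamma}C^K\,n^{-6(|T|+|B|)}\exp\{-\tfrac12(K-M)\log^2K\}.
\]
Since $\eps\ge1/n$ and $|S|\le CN$, we have $n^{-6(|T|+|B|)}\le e^{C\Gamma}\eps^{6u}$. Split the last exponential into two equal factors. Because $M\le CN$, the first factor times $C^K$ is at most $e^{C\Gamma}e^{-3K}$. If $K>n^\gamma$ and $n$ is large, the second factor is at most $n^{-C_3(K-M)}$, which is at most $e^{C\Gamma}n^{-C_3K^\circ}$ by \eqref{eq:prune2}. Otherwise it is at most one. Summing over types completes the proof.
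\end{proof}

\subsubsection*{End of the proof}

For given $K$ and $V$ there are at most $2^{K+k}3^u$ types. Since $k\le n\eps$,
\begin{equation}\label{eq:types}
\sum_te^{-2K}\eps^u\le C2^k(1+3\eps)^n\le e^{Cn\eps}.
\end{equation}
The variables $Y_0$ and $Y_2$ below are computed from the original sample and labels. This is legitimate in part (ii), since a set $V$ contributing to Lemma~\ref{lem:dom} contains no replaced point.

\emph{Misspecification.} Let
\[
Y_0=\sum_V\eps^{u}\prod_{i\in V}\frac{q(X_i)}{\bar f(X_i)}\one\{z_i\ne0\}.
\]
Because $q\le2\bar f$, we have $\int q^2/\bar f\le1+\int(q-\bar f)^2/\bar f\le1+6\delta$. Hence $\E Y_0\le e^{7n\eps}$. In Lemma~\ref{lem:dom} we may replace $\bar f_J$ by $q_J$, at the price of a factor $Y_0\eps^{-u}$.

\emph{Accuracy.} We use upper brackets and square roots of likelihood ratios, as in Wong and Shen (1995). The set of points within $\tau+1$ of some $\theta_j^*$ has a $c/n$-net of size $n^C$, which meets $\mathcal N(\theta)$ for every central $\theta$. Suppose $K^\circ=l\ge1$. Move each central node to such a net point, round the $2l$ weights up to multiples of $1/(nl)$, and multiply by $e^{1/n}$. This yields a function $\omega$ with
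\[
f^\circ\le\omega,\qquad\int(\omega-f^\circ)\le C/n.
\]
It belongs to a deterministic family $\mathcal U_l$ of size at most $n^{Cl}$. Put $\mathcal U_0=\{0\}$, and fix $C_3$ so that $4^l|\mathcal U_l|^2\le n^{C_3l}$ for all $l$.

Let $\mathcal D(\omega)=1-\int\sqrt{\omega f^*}\le1$. The triangle inequality through $f^\circ$ and $\omega$ gives
\[
h^2(f,f^*)\le3\Big\{1-\int\omega+h^2(\omega,f^*)\Big\}+C/n=6\mathcal D(\omega)+C/n.
\]
Define
\[
Y_2=\sum_{l,V,J}\frac{2^{-l}\eps^u}{|\mathcal U_l|}\sum_{\omega\in\mathcal U_l}e^{|V|\mathcal D(\omega)}\prod_{i\in V}\sqrt{\frac{\omega(X_i)}{q_J(X_i)}}\,\one\{z_i\in J\}.
\]
Each factor in the product has mean $\int\sqrt{\omega q_J}\le e^{-\mathcal D(\omega)}$, so $\E Y_2\le e^{Cn\eps}$. Every term of the sum is at most $Y_2$, and $e^2\le1/\eps$. Therefore
\[
\prod_{i\in V}\frac{f^\circ(X_i)\one\{z_i\in J\}}{q_J(X_i)}\le CY_2^2\,n^{C_3K^\circ}\eps^{-3u}e^{-nh^2(f,f^*)/3}.
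\]
Put $K^\flat=K\one\{K\le n^\gamma\}$. Apply Lemma~\ref{lem:dom} with $F=\exp\{nh^2(f,f^*)/3-C_3LK^\flat\}$. By \eqref{eq:types}, the posterior mean of $F$ is at most $e^{C\Gamma}Y_0Y_2^2$ on $\Omega_n$.

Now use Jensen's inequality under the posterior, and $\E[\one_{\Omega_n}\log Y]\le\log(1+\E Y)$ for $Y=Y_0,Y_2$. The complement of $\Omega_n$ adds at most $2/n$ to the risk. We obtain
\begin{equation}\label{eq:final}
n\mathcal R_n\le C\Big\{n\eps\log\frac1\eps+kL^2+L\,\E\Big[\one_{\Omega_n}\int K^\flat\,\dd\Pi(\cdot\mid X^{(n)})\Big]\Big\}.
\end{equation}
As $K^\flat\le n^\gamma$, this proves part (ii). It also proves part (i) when $\eps\ge n^{-1/2}$, since then $n^{1/3}L\le Cn\eps$.

\emph{Number of nodes.} It remains to prove (i) when $\eps<n^{-1/2}$. Lemma~\ref{lem:dom} with $F=e^K$ bounds the posterior mean of $e^K$ on $\Omega_n$ by $e^{C\Gamma}Y_0Y_1$, where
\[
Y_1=\sum_te^{-2K}\eps^{5u}\int\prod_{i\in V}\frac{f^\circ(X_i)\one\{z_i\in J\}}{q_J(X_i)}\,\dd\nu_t.
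\]
In part (i), the measure $\nu_t$ is independent of $(X_i,z_i)_{i\in V}$. Each factor has mean at most $\int f^\circ\le1$, so $\E Y_1\le e^{Cn\eps}$ by \eqref{eq:types}. By Jensen's inequality again, the expectation in \eqref{eq:final} is at most $C\{n\eps\log(1/\eps)+kL^2\}$. Since $L\le2\log(1/\eps)$, we conclude that
\[
\mathcal R_n\le C\{\eps\log^2(1/\eps)+kL^3/n\},
\]
which implies (i). \qed

\subsection{Proof of Theorem~\ref{thm:lc}}

We first approximate a log-affine function on a simplex. We use the fact that products of Gaussian factors are Gaussian, together with moment matching in the manner of Ghosal and van der Vaart (2001). Volume in $\R^d$ is denoted by $|\cdot|$.

\begin{lemma}\label{lem:simplex}
Let $\eta\in(0,1/3)$ and let $T\subset\R^d$ be a simplex. Let $a$ be an affine function, nonnegative on $T$, whose oscillation on $T$ is at most $\log(1/\eta)/p$. There is a positive combination $G$ of at most $C\log^{2p}(1/\eta)$ Gaussians with $\|G-e^{-a}\one_T\|_1\le C\eta|T|$.
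\end{lemma}

\begin{proof}
Let $b=8\log(1/\eta)$ and $Z_b=\int_{1/2}^2e^{-b(y-1)^2}\dd y/y\ge cb^{-1/2}$. Put
\[
\chi(t)=Z_b^{-1}\int_{1/2}^{2/\eta}e^{-b(ty-1)^2}\frac{\dd y}y.
\]
The substitution $y\mapsto ty$ for $t>0$, and the bound $(ty-1)^2\ge1+|t|$ for $t\le0$, give
\begin{equation}\label{eq:chi}
0\le\chi\le C,\qquad|\chi-1|\le C\eta\ \text{ on }[\eta,1],\qquad\chi(t)\le C\eta^{2(1+|t|)}\ \text{ for }t\le0.
\end{equation}
Let $y_0\ge1/2$. For complex $y$ with $|y-y_0|\le y_0/10$, we have
\[
\operatorname{Re}(ty-1)^2\ge|ty|^2/2-2|ty|\ge|ty|-5.
\]
So $|e^{-b(ty-1)^2}|\le e^{5b}\eta^{2|t|}$ on this disc. On $[y_0,1.05y_0]$, the Taylor polynomial in $y$ of degree $m$ thus has error at most $2^{-m}e^{5b}\eta^{2|t|}$.

Split $[1/2,2/\eta]$ into $Cb$ intervals of this kind and take $m=\lceil Cb\rceil$. On each interval, Carath\'eodory's theorem gives a positive measure with at most $m+1$ atoms and the same moments of orders $0,\dots,m$ as $\dd y/y$. Substituting these measures changes $\chi$ by at most $\eta^{2(1+|t|)}$. So \eqref{eq:chi} also holds for a positive combination $\chi$ of at most $Cb^2$ functions $e^{-b(ty-1)^2}$.

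Let $s_0,\dots,s_d$ be the barycentric coordinates of $T$, and set $G=e^{-a}\prod_l\chi(s_l)$. Expanding the product gives at most $(Cb^2)^p$ nondegenerate Gaussians. Inside $T$, the $L^1$ error is at most $C\eta|T|$ by \eqref{eq:chi}. Outside $T$, let $x=-\min_ls_l>0$. Then $e^{-a}\le\eta^{-x}$, so $G\le C\eta^{2+x}$. The set $\{\min_ls_l\ge-x\}$ has volume $(1+px)^d|T|$, so the integral of $G$ outside $T$ is also at most $C\eta|T|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
We may take $\eps$ small. Write $\lesssim$ for inequality up to a factor $C\log^C(1/\eps)$. It suffices to obtain squared error $\lesssim\eps$ with $\lesssim\eps^{-\kappa_d}$ Gaussians.

By invariance, assume that $f$ is isotropic. Then $f(x)\le Ce^{-c\|x\|}$, with constants depending only on $d$ (Kim and Samworth, 2016). The closure $\mathcal K$ of $\{f\ge\eps\}$ is a convex body with $|\mathcal K|\lesssim1$, and the mass outside it is $\lesssim\eps$. In its interior, $\varphi=-\log f$ is convex and $|\varphi|\le C\log(1/\eps)$.

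\emph{Step 1: a cover of $\mathcal K$.} We use Macbeath regions, in the manner of Abdelkader and Mount (2018). For interior $x$, let $U_x=(\mathcal K-x)\cap(x-\mathcal K)$ and $u(x)=|U_x|/|\mathcal K|$. Convexity gives
\begin{equation}\label{eq:mac}
(1-\lambda)U_x\subset U_y\subset(1+\lambda)U_x\qquad\text{if }y\in x+\lambda U_x,\ 0<\lambda<1.
\end{equation}
The estimates of B\'ar\'any and Larman (1988) give, for every convex body,
\begin{equation}\label{eq:BL}
|\{u\le t\}|\le Ct^{2/(d+1)}|\mathcal K|.
\end{equation}
So the region $\{u<\eps^{(d+1)/2}\}$ has mass $\lesssim\eps$. In the rest of $\mathcal K$, choose a maximal family of points $x_i$ for which the sets $x_i+\lambda U_{x_i}$ are disjoint, with $\lambda=1/(12d)$. By \eqref{eq:mac}, the sets $x_i+3\lambda U_{x_i}$ cover that part of $\mathcal K$.

An Auerbach basis provides parallelepipeds $P_i$, centred at $x_i$, with
\[
x_i+3\lambda U_{x_i}\subset P_i\subset x_i+U_{x_i}/4.
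\]
By \eqref{eq:mac} and a volume comparison, each $P_i$ meets at most $C$ others.

Group the $P_i$ into $\lesssim1$ layers according to the dyadic size $w\in[\eps,1]$ of $u(x_i)^{2/(d+1)}$. By \eqref{eq:mac} and \eqref{eq:BL}, a layer has total volume $\lesssim w$ and contains at most $Cw^{-(d-1)/2}$ parallelepipeds.

\emph{Step 2: affine pieces.} Map $P_i$ onto $[-1,1]^d$. Then $\varphi$ is $C\log(1/\eps)$-Lipschitz on $[-3,3]^d$. We claim that, for every $m\ge1$, the cube can be cut into at most $Cm$ simplices carrying affine functions $a\ge\varphi$ of slope at most $C\log(1/\eps)$, such that
\[
\int(a-\varphi)^2\lesssim m^{-\sigma},\qquad\sigma=4/d\ \ (d\le2),\qquad\sigma=3/d\ \ (d\ge3).
\]
It is enough to treat a 1-Lipschitz $\varphi$.

For $d\le2$ we follow Dudley (1974). Choose at most $Cm$ pairs $(y_j,\xi_j)$, with $\xi_j$ a subgradient at $y_j$, such that the sums $y_j+\xi_j$ form an $m^{-1/d}$-net of all such sums over the cube. At any $y$ with subgradient $\xi$, the supporting function at a suitable $y_j$ has error at most $(\xi-\xi_j)^\intercal(y-y_j)\le m^{-2/d}$. The maximum of the supporting functions induces a subdivision into convex cells. In dimension at most two, it has a triangulation of size $Cm$. Shift each piece up by $m^{-2/d}$.

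For $d\ge3$, use a grid of side $s\asymp m^{-1/d}$, with $ds\le1$. On a cell with centre $y$, the error $e_y$ of a supporting function at $y$ is at most the sum of the $d$ second differences of $\varphi$ at $y$, with step $ds$ along the axes. These differences telescope along grid lines, so $\sum_ye_y\le Cs^{2-d}$. Also $e_y\le Cs$, and hence $s^d\sum_ye_y^2\le Cs^3$. Shift each piece up by $e_y$. This proves the claim.

\emph{Step 3: assembly.} In the layer $w$, take $m=\lceil(w/\eps)^{1/\sigma}\rceil$. We have $(\sqrt f-e^{-a/2})^2\le C(a-\varphi)^2$, so the layer contributes squared error $\lesssim\eps$. Its number of simplices is at most
\[
Cw^{-(d-1)/2}(w/\eps)^{1/\sigma}\le C\eps^{-\kappa_d},
\]
because $1/\sigma=1/4$ for $d=1$, and $1/\sigma\le(d-1)/2$ for $d\ge2$.

From each simplex in $P_i$, remove the at most $C$ earlier parallelepipeds that meet $P_i$. What remains is a union of at most $C$ simplices. We thus obtain $\lesssim\eps^{-\kappa_d}$ simplices with disjoint interiors, on each of which $e^{-a}\le f\le C$. Apply Lemma~\ref{lem:simplex} on each, after dividing by this constant, with $\eta$ a large fixed power of $\eps$. The sum of the approximants is within squared Hellinger distance $\lesssim\eps$ of $f$. Normalising it at most doubles the distance.
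\end{proof}

\subsection{Proof of Proposition~\ref{prop:neg}}

Let $f_0$ be an equal mixture of two Gaussians with identity covariance and distinct means. Then
\[
c_0=\inf_{t\ge0,\,\theta}\int\min\{|t\phi_\theta-f_0/2|,f_0\}>0.
\]
Otherwise $\log f_0$ would be an almost everywhere limit of quadratic polynomials, and hence quadratic.

Put $f^*_\sigma=\tfrac12f_0+\tfrac12\sigma^{-d}f_0(\cdot/\sigma)\in\G_4$. Generate the sample by drawing $Y_i\sim f_0$ and setting $X_i=Y_i$ or $X_i=\sigma Y_i$ according to a fair coin. Fix $n$, the nonzero values $Y_i$, the coins and a radius $R$. Let $B_1$ and $B_\sigma$ be the $r$-balls of radius $R$ about $(0,I)$ and $(0,\sigma^2I)$.

Let $\sigma\to0$ along a sequence, with $P_0\in\mathcal P$ varying arbitrarily. The ranges of $\log\det\Sigma$ on the two balls have bounded width and move apart. Hence $\min\{P_0(B_1),P_0(B_\sigma)\}\to0$. Along a subsequence, one of two cases holds.

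In the first case, $P_0(B_1)\to0$. For $\theta\in B_1$, the values $\phi_\theta(X_i)$ are bounded above and away from zero. Two clusters of the Chinese restaurant partition with parameters in $B_1$ contribute a factor $O(P_0(B_1)^2)$ to its posterior weight. Their union contributes a factor of order $P_0(B_1)$. So, with posterior probability tending to one, $B_1$ contains at most one cluster parameter.

In the second case, $P_0(B_1)$ stays bounded below and $P_0(B_\sigma)\to0$. For an unscaled observation, $\sup_{B_\sigma}\phi_\theta(X_i)\to0$. Comparison with a singleton cluster in $B_1$ shows that such an observation belongs to a cluster in $B_\sigma$ with vanishing posterior probability. The merging argument now applies to $B_\sigma$, after rescaling by $1/\sigma$.

The two cases are symmetric from here, so consider the first. Write a posterior draw as
\[
f=t\phi_\theta+(\text{clusters outside }B_1)+W_0f',
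\]
where $W_0$, the mass of the unoccupied atoms, has mean $\alpha/(\alpha+n)$. Let $H$ be the sum of $\sigma^{-d}f_0(\cdot/\sigma)$ and the at most $n$ kernels of the clusters outside $B_1$. Then
\[
\|f-f_\sigma^*\|_1\ge c_0-W_0-\int\min(H,f_0).
\]
The last integral tends to zero, uniformly, as $\sigma\to0$ and then $R\to\infty$. This is because Gaussians whose parameters leave every compact set become singular to $f_0$.

The lower limit, as $\sigma\to0$, of the posterior mean of $\|f-f^*_\sigma\|_1$ is therefore at least $c_0-\alpha/(\alpha+n)$, uniformly over $P_0\in\mathcal P$. This uniformity covers data-dependent choices of $P_0$ and mixtures over it. Fatou's lemma and $h\ge\|\cdot\|_1/2$ show that the lower limit in the proposition is at least $c_0^2/4$. \qed

\end{document}
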